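\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate,times}
\usepackage{hyperref}

\spnewtheorem{definitionrm}[theorem]{Definition}{\bfseries}{\normalfont}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\normalfont}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tri}[3]{[#1]\;#2\;[#3]}
\newcommand{\vd}{\vdash_A}
\newcommand{\vde}{\vdash_A^{\equiv}}
\newcommand{\lc}[2]{\mathbb{C}^A_{#1}(#2)}
\newcommand{\ud}{\triangleq}
\newcommand{\zin}{z_{\mathrm{in}}}
\newcommand{\zout}{z_{\mathrm{out}}}
\newcommand{\Fi}{F_{\mathrm{in}}}
\newcommand{\Fo}{F_{\mathrm{out}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\seg}[1]{\mathbb{N}_{<#1}}
\DeclareMathOperator{\Test}{\mathsf{test}}
\DeclareMathOperator{\LCL}{LCL}
\DeclareMathOperator{\LCK}{LCK}
\DeclareMathOperator{\Val}{Val}
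\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Local Completeness Logic Modulo\\ Kleene Algebra with Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Local completeness logic proves both correctness and incorrectness of programs relative to an abstract domain. Milanese and Ranzato formulated it on Kleene algebra with tests (KAT), but its rules make no use of the equations of KAT, and two equal terms may have different provable triples. We ask what the finitary logic can prove when a program may be replaced by any KAT-equal term. For a finite set of primitive commands and an arbitrary abstract domain, we characterize the provable triples by a boundedness condition on the guarded strings of the program. We deduce that provability is decidable on finite relational models. When the domain is given by generating predicates, the problem is in EXPSPACE for every fixed program, and it is EXPSPACE-complete for $(a+b+f)^*$. We also prove a relative completeness theorem: on any full relational model with a test for each singleton, every specification is proved or refuted by a finite derivation over a suitable finite domain. This fails without rewriting, and it fails without the additional tests: we give a correct one-loop program that no abstract domain can then certify by a finite derivation.
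\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT) \cite{Kozen97} is an equational theory of programs built by choice, composition and iteration. It subsumes propositional Hoare logic \cite{Kozen00}, and its extensions with a modal operator \cite{MOH21} or a top element \cite{ZAG22} also capture O'Hearn's incorrectness logic \cite{OHearn20}. The local completeness logic $\LCL$ of Bruni et al.~\cite{BGGR21} combines the two kinds of reasoning through an abstract domain $A$. A provable triple $\tri{p}{t}{q}$ guarantees that the strongest postcondition of $t$ lies between $q$ and its abstraction $A(q)$. A single derivation therefore proves or refutes every specification expressible in $A$.

Milanese and Ranzato \cite{MR22} transferred $\LCL$ to KAT. Their system $\LCK_A$ is sound. They prove it complete under two further hypotheses: an infinitary rule (limit) is added, and $A$ is globally complete for the primitive commands of the program.

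\paragraph{\textbf{The Problem.}}
The programs of $\LCK_A$ are terms rather than elements of the algebra, since the precision of an analysis depends on how a program is written \cite{BGGGP20}. No rule of $\LCK_A$ rewrites a program. Yet KAT-equal terms have the same strongest postconditions, and their equality is decidable, so a derivation for one of them settles the specifications of all the others. This suggests the following question.
\begin{quote}
\emph{When is a program KAT-equal to one for which a given triple is provable?}
\end{quote}
There are infinitely many candidates, and no direction of rewriting is always the right one: some proofs need a product to be distributed over a sum, and others need a common factor to be extracted (Example~\ref{ex:both}).

To our knowledge this question has not been studied. The known remedies for a failed $\LCL$ proof act on the domain. Bruni et al.~\cite{BGGR22} refine it to restore local completeness, and Ascari, Bruni and Gori \cite{ABG23} add rules that refine it inside a derivation. Carpenter and Giacobazzi \cite{CG26} obtain local completeness by transforming programs, but their transformations may change the semantics. The idea of rewriting in order to gain precision is well established outside $\LCL$. It underlies trace partitioning \cite{RM07} and the refinement of path expressions by Cyphert et al.~\cite{CBKR19}, which is the work closest to ours in spirit. A rule for KAT-equivalence is also used in relational Hoare logic \cite{NBN23}.

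\paragraph{\textbf{Contributions.}}
We add a rule for KAT-equality to the finitary system $\LCK_A$ and prove the following results.
\begin{itemize}
\item For a finite set of primitive commands, a triple is provable exactly when the guarded strings of the program admit annotations that use finitely many assertions and have bounded \emph{width}, and the postcondition is generated from the precondition (Theorem~\ref{thm:char}). The bound on the width matters: on a two-point model, a program can be an increasing union of provable programs and have no provable rewriting (Proposition~\ref{prop:noncompact}).
\item On finite relational models provability is decidable. For domains given by generating predicates it is in 2EXPSPACE, and in EXPSPACE when the language and the program are fixed (Theorem~\ref{thm:dec}). It is EXPSPACE-complete for the program $(a+b+f)^*$ (Theorem~\ref{thm:hard}). On these models (limit) is admissible, so the results also hold in its presence.
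\item On a full relational model with a test for each singleton, every program and precondition have a finite derivation in some finite refinement of any given finite domain (Theorem~\ref{thm:compl}). Without rewriting, or without the additional tests, there is a correct program that no domain, finite or infinite, certifies by a finite derivation (Theorem~\ref{thm:incompl}).
\end{itemize}
The decision procedure adapts the stabilization method that Leung \cite{Leung91}, Simon \cite{Simon94} and Kirsten \cite{Kirsten05} developed for Hashiguchi's limitedness problem \cite{Hashiguchi82} and for star height; see also \cite{Colcombet09}. What is specific to $\LCK_A$ is the notion of width and the stabilization operation that matches it.

\section{Background on KAT and Local Completeness Logic}

Let $\Sigma$ be a set of primitive actions and let $B$ be a set of Boolean expressions over some test variables, with $0,1\in B$. In \cite{MR22} the other members of $B$ are variables; we also allow compound expressions, so that negation may be used. The elements of $\Sigma\cup B$ are called \emph{atoms}, and \emph{terms} are built from atoms by $+$, $\cdot$ and $^*$. We write $s\equiv t$ if $s=t$ holds in every KAT, and $s\preceq t$ if $s+t\equiv t$.

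Suppose that there are finitely many test variables, and let $\Val$ be the set of their valuations. A \emph{guarded string} is a word $\alpha_0a_1\alpha_1\cdots a_n\alpha_n$ with $\alpha_i\in\Val$ and $a_i\in\Sigma$. Each term denotes a set $G(t)$ of guarded strings. A test denotes the valuations that satisfy it, an action $a$ denotes all strings $\alpha a\beta$, sum is union, product is concatenation with the two adjacent valuations required to be equal and merged, and star is the union of the powers. Kozen and Smith \cite{KS96} proved that $s\equiv t$ iff $G(s)=G(t)$. When $B=\{0,1\}$ we identify guarded strings with words over $\Sigma$.

As in \cite{MR22}, terms are evaluated in a KAT $K$ with a backward diamond (bdKAT), Boolean expressions being evaluated in the Boolean algebra $\Test(K)$. The strongest postcondition $\sem{t}p$ is the least test $q$ with $pt\leq tq$. It is monotone and additive in $p$, and satisfies $\sem{s\cdot t}p=\sem{t}\sem{s}p$ and $\sem{b}p=pb$ for $b\in B$. In the \emph{full relational model} on a set $X$, the elements are all the relations on $X$, tests are identified with subsets of $X$, and $\sem{t}p$ is the image of $p$ under $t$.

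A Kleene abstract domain is used only through its upper closure operator $A$ on $\Test(K)$. On a full relational model we identify $A$ with its family of closed sets, which may be any family closed under intersections. An atom $c$ is \emph{locally complete} on $x$, written $\lc{x}{c}$, if $A(\sem{c}x)=A(\sem{c}A(x))$, or equivalently $\sem{c}A(x)\leq A(\sem{c}x)$. The atoms $0$ and $1$ are locally complete on every test. We put
\[ y\sqsubseteq x \quad\text{iff}\quad y\leq x\leq A(y). \]
This relation is transitive and compatible with $+$, and it implies $A(y)=A(x)$. Moreover,
\begin{equation}\label{eq:sq}
y\sqsubseteq x \text{ and } \lc{y}{c} \quad\text{imply}\quad \sem{c}y\sqsubseteq\sem{c}x .
\end{equation}

\begin{figure}[t]
\small
\[
\frac{\lc{p}{c}}{\tri{p}{c}{\sem{c}p}}\ \text{(transfer)}
\qquad
\frac{p'\sqsubseteq p\quad \tri{p'}{t}{q'}\quad q\sqsubseteq q'}{\tri{p}{t}{q}}\ \text{(relax)}
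\]
\[
\frac{\tri{p}{t_1}{r}\quad\tri{r}{t_2}{q}}{\tri{p}{t_1\cdot t_2}{q}}\ \text{(seq)}
\qquad
\frac{\tri{p}{t_1}{q_1}\quad\tri{p}{t_2}{q_2}}{\tri{p}{t_1+t_2}{q_1+q_2}}\ \text{(join)}
\]
\[
\frac{\tri{p}{t}{r}\quad\tri{p+r}{t^*}{q}}{\tri{p}{t^*}{q}}\ \text{(rec)}
\qquad
\frac{\tri{p}{t}{q}\quad q\leq A(p)}{\tri{p}{t^*}{p+q}}\ \text{(iterate)}
\]
\caption{The finitary system $\LCK_A$.}\label{fig:lck}
\end{figure}

Figure~\ref{fig:lck} recalls $\LCK_A$, whose provability relation we denote by $\vd$.\footnote{The last premise of (relax) is printed as $q\leq q'\leq A(q')$ in Figure~1 of the arXiv version of \cite{MR22}. We use $q\leq q'\leq A(q)$, as in \cite{BGGR21} and in the other systems of \cite{MR22}.} The infinitary rule (limit), which infers $\tri{p_0}{t^*}{\bigvee_n p_n}$ from $\tri{p_n}{t}{p_{n+1}}$ for all $n$, is not part of $\LCK_A$. The soundness theorem of \cite{MR22}, which covers all full relational models, gives $q\sqsubseteq\sem{t}p$ whenever $\vd\tri{p}{t}{q}$. Hence, for such a triple,
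\begin{equation}\label{eq:spec}
A(\Spec)=\Spec \quad\text{implies}\quad \big(\sem{t}p\leq\Spec \Leftrightarrow q\leq\Spec\big).
\end{equation}

\section{Local Completeness Logic Modulo KAT}

\subsection{The Rewriting Rule}

\begin{definitionrm}[Provability Modulo KAT]
The relation $\vde$ is provability in $\LCK_A$ extended with the rule
\[ \frac{\tri{p}{s}{q}\qquad s\equiv t}{\tri{p}{t}{q}}\ \text{(eq)}. \]
\end{definitionrm}

It is enough to use this rule once, at the root of a derivation.

\begin{lemma}\label{lem:root}
$\vde\tri{p}{t}{q}$ iff $\;\vd\tri{p}{s}{q}$ for some $s\equiv t$.
\end{lemma}
\begin{proof}
One direction is (eq). The other is by induction on derivations. Since $\equiv$ is a congruence, every rule except (rec) can be applied to the rewritten premises. For (rec), induction gives $\vd\tri{p}{s_1}{r}$ and $\vd\tri{p+r}{s_2}{q}$ with $s_1\equiv t$ and $s_2\equiv t^*$. Then $\vd\tri{p}{(1+s_1)s_2}{q}$ and $(1+s_1)s_2\equiv t^*$. \qed
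\end{proof}

In particular, the conclusions $q\sqsubseteq\sem{t}p$ and \eqref{eq:spec} of the soundness theorem carry over to $\vde$. Its further conclusion, that the inductive abstract semantics is exact on $p$, now concerns the rewritten term.

\begin{examplebf}\label{ex:both}
Take the interval domain on $\mathbb{Z}$ and $p=\{0\}$. No triple from $p$ is provable for $((x:=-1)+(x:=1))\cdot(x=0)$, since the test is not locally complete on $\{-1,1\}$. After distributing the test over the sum, the postcondition $\varnothing$ is provable.

Now take $X=\{0,1\}$, $A=\{\varnothing,X\}$ and $p=\{0\}$, and let $a$ denote $\{(0,1)\}$. Then $a$ is locally complete on every set except $\{1\}$. No triple from $p$ is provable for $a+aa$, whereas $\vd\tri{p}{(1+a)a}{\{1\}}$. Here the branch $1$ supplies the point that the other branch lacks. \qed
\end{examplebf}

\begin{proposition}\label{prop:limit}
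If $\Test(K)$ is finite, then {\rm (limit)} is admissible for $\vde$.
\end{proposition}
\begin{proof}
Let $\vde\tri{p_n}{t}{p_{n+1}}$ for all $n$. Choose $0<i<j$ such that $p_i=p_j$ and every value of the sequence occurs before position $j$. We have
\[ t^*\equiv \textstyle\sum_{n<i}t^n+t^i\,(t^{j-i})^*\sum_{n<j-i}t^n . \]
By (seq) and (iterate), $\vde\tri{p_i}{(t^{j-i})^*}{p_i}$. By (seq) and (join), the right-hand side therefore leads from $p_0$ to $p_0+\dots+p_{j-1}=\bigvee_np_n$. \qed
\end{proof}

\subsection{Runs and Their Width}

For the rest of this section, $\Sigma$ and $B$ are finite, and $K$, $A$ and a triple $\tri{p}{t}{q}$ are fixed. We need to find a provable term $s$ with $s\preceq t$ and $t\preceq s$. The first inequality can be checked by a finite model.

A \emph{monitor} for $t$ is an evaluation of the atoms in the full relational model on a finite set $M$, together with $\Fi,\Fo\subseteq M$, such that for every term $s$,
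\[ s\preceq t \quad\Leftrightarrow\quad \Fi\cdot s\subseteq\Fo . \]
Here $F\cdot s$ denotes the image of $F$ under $s$. To construct one, let $(Q,\delta,\iota,\Acc)$ be a complete deterministic automaton for $G(t)$ over the alphabet $\Gamma\ud\Val\cup\Sigma$, and put $M=Q\times\Val$. A test holds at $(r,\alpha)$ if $\alpha$ satisfies it. An action $a$ relates $(r,\alpha)$ to all the pairs $(\delta(r,\alpha a),\beta)$. By induction, a term $s$ relates $(r,\alpha)$ to $(r',\beta)$ iff some $w\beta\in G(s)$ begins with $\alpha$ and satisfies $\delta(r,w)=r'$. We can thus take $\Fi=\{\iota\}\times\Val$ and $\Fo=\{(r,\alpha)\mid\delta(r,\alpha)\in\Acc\}$. When $B=\{0,1\}$, any complete deterministic automaton for $t$ over $\Sigma$ is itself a monitor.

Fix a monitor. A \emph{node} is a pair $(x,F)$ with $x\in\Test(K)$ and $F\subseteq M$. We put $\zin\ud(p,\Fi)$ and $\zout\ud(q,\Fo)$, and write
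\[ (x,F)\Rightarrow_s(x',F') \quad\text{iff}\quad \vd\tri{x}{s}{x'}\ \text{ and }\ F\cdot s\subseteq F' . \]

\begin{definitionrm}[Generated Nodes]
The set $D(z)$ of nodes \emph{generated} by $z$ is the least set that contains $z$ and is closed under the following operations:
\begin{enumerate}[{\rm (D1)}]
\item from $(x,F)$ form $(\sem{c}x,F\cdot c)$, for an atom $c$ with $\lc{x}{c}$;
\item from $(x,F)$ and $(x',F')$ form $(x+x',F\cup F')$;
\item from $(x,F)$ form any $(x',F')$ with $x'\sqsubseteq x$ and $F\subseteq F'$. \qed
\end{enumerate}
\end{definitionrm}

Note that $z'\in D(z)$ implies $D(z')\subseteq D(z)$.

\begin{lemma}\label{lem:gen}
$z'\in D(z)$ iff $z\Rightarrow_s z'$ for some term $s$.
\end{lemma}
\begin{proof}
We have $z\Rightarrow_1z$. Operation (D1) is matched by (transfer) and (seq), (D2) by (join), and (D3) by (relax). This proves one direction.

Conversely, we show by induction on a derivation of $\tri{x}{s}{y}$ that $F\cdot s\subseteq F'$ implies $(y,F')\in D(x,F)$. The cases (transfer), (relax) and (join) follow from (D1)--(D3). For (seq), with $s=s_1s_2$ and intermediate test $r$, pass through the node $(r,F\cdot s_1)$. For (iterate) and (rec), let $s=s_1^*$ and let $\tri{x}{s_1}{r}$ be the first premise. Induction and (D2) give $(x+r,F\cup F\cdot s_1)\in D(x,F)$. We conclude by (D3) for (iterate), and by induction on the second premise for (rec). \qed
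\end{proof}

\begin{definitionrm}[Run, Block, Width]
For an atom $c$, there is a \emph{$c$-edge} from $(x,F)$ to $(x',F')$ if
\[ \lc{x}{c},\qquad \sem{c}x\leq A(x'),\qquad F\cdot c\subseteq F'. \]
A \emph{run} $\rho$ is a finite path, possibly without edges, and a \emph{subrun} is a contiguous part of it. The label $\lambda(\rho)$ is the product of the atoms on its edges, or $1$ if there are none. The run \emph{spells} the guarded strings in $G(\lambda(\rho))$.

A \emph{block} is a run all of whose nodes are generated by its first node. A run \emph{splits into $k$ blocks} if deleting $k-1$ of its edges leaves $k$ blocks. The \emph{width} of a run is the least $N$ such that each of its subruns splits into at most $N$ blocks.

A family of runs is \emph{bounded} if it uses finitely many nodes altogether and its runs have bounded width. \qed
\end{definitionrm}

An edge may enlarge the current assertion at will. In a derivation, such an enlargement has to come from another branch of the program, as in Example~\ref{ex:both}. Inside a loop, that branch has to start in the same iteration. The width measures how often a run needs enlargements that cannot be generated locally.

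Along a run from $(x,F)$ to $(x',F')$, the edge conditions give
\begin{equation}\label{eq:along}
\sem{\lambda(\rho)}A(x)\leq A(x') \qquad\text{and}\qquad F\cdot\lambda(\rho)\subseteq F'.
\end{equation}

\begin{lemma}\label{lem:width}
Let $\rho_1,\dots,\rho_k$ be consecutive runs of width at most $N$.
\begin{enumerate}[{\rm (i)}]
\item The width of a concatenation is at most the sum of the widths, and the width of a subrun is at most that of the run.
\item If each $\rho_i$ lies inside $D(g)$ and visits $g$, then $\rho_1\cdots\rho_k$ has width at most $2N+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A subrun of $\rho\rho'$ that lies in neither factor consists of a subrun of $\rho$, an edge, and a subrun of $\rho'$. The second assertion holds by definition.

(ii) Cut a subrun just before its first visit to $g$; one of the two parts may be missing. The second part is a block. The first part avoids $g$, so it contains no $\rho_i$ entirely and lies within two consecutive ones. \qed
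\end{proof}

\subsection{Characterization of Provability}

We first turn derivations into runs.

\begin{lemma}\label{lem:toruns}
If $z\Rightarrow_sz'$, then some bounded family of blocks from $z$ to $z'$ spells every string of $G(s)$.
\end{lemma}
\begin{proof}
Let $z=(x,F)$ and $z'=(y,F')$. We use induction on the derivation of $\tri{x}{s}{y}$, for all $F,F'$ with $F\cdot s\subseteq F'$. By Lemma~\ref{lem:gen} we have $z'\in D(z)$, so appending an edge into $z'$ to a block that starts at $z$ gives a block. Boundedness follows in each case from Lemma~\ref{lem:width}.

\smallskip\noindent(transfer): Take the single $s$-edge from $z$ to $z'$.

\smallskip\noindent(relax): Let the premise be $\tri{x'}{s}{y'}$. There are $1$-edges from $z$ to $(x',F)\in D(z)$ and from $(y',F')$ to $z'$. Add them to the blocks given by induction.

\smallskip\noindent(seq): Concatenate the two families at the node $(r,F\cdot s_1)$.

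\smallskip\noindent(join): Take both families, and append the $1$-edges from $(y_i,F')$ to $z'$.

\smallskip\noindent(rec): Let $s=s_1^*$, with first premise $\tri{x}{s_1}{r}$. The node $(x+r,F\cup F\cdot s_1)$ is in $D(z)$ and is the target of a $1$-edge from $z$. Prepend this edge to the blocks for the second premise.

\smallskip\noindent(iterate): Let $s=s_1^*$, with premises $\tri{x}{s_1}{r}$ and $r\leq A(x)$. Put $H=F\cdot s$ and $g=(x,H)$. Then $F\subseteq H\subseteq F'$, $H\cdot s_1\subseteq H$ and $g\in D(z)$. Induction gives blocks from $g$ to $(r,H)$, which we close by the $1$-edge from $(r,H)$ to $g$. The finite concatenations of these cycles, including the empty one, spell $G(s)$. Their width is bounded by Lemma~\ref{lem:width}(ii). Add the $1$-edges from $z$ to $g$ and from $g$ to $z'$. \qed
\end{proof}

\begin{theorem}[Characterization of $\vde$]\label{thm:char}
Let $\Sigma$ and $B$ be finite, and let $A$ be any Kleene abstract domain of a bdKAT. Then $\vde\tri{p}{t}{q}$ iff $\zout\in D(\zin)$ and some bounded family of blocks from $\zin$ to $\zout$ spells every string of $G(t)$.
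\end{theorem}
\begin{proof}
$\Rightarrow)$ Lemma~\ref{lem:root} gives $s\equiv t$ with $\zin\Rightarrow_s\zout$. Apply Lemmas~\ref{lem:gen} and~\ref{lem:toruns}.

\smallskip\noindent$\Leftarrow)$ Let $N$ bound the width of the family. For a node $h$ and $z,z'\in D(h)$, call a set $R$ of runs from $z$ to $z'$ \emph{$h$-admissible} if for every term $s$ with $h\Rightarrow_sz$ there is a term $s'$ with
\[ h\Rightarrow_{s'}z' \qquad\text{and}\qquad s\cdot\lambda(\rho)\preceq s'\ \text{ for all }\rho\in R . \]
This notion has three closure properties.
\begin{enumerate}[{\rm (a)}]
\item The empty set is $h$-admissible by Lemma~\ref{lem:gen}, and so is a run without edges. Admissible sets are closed under subsets, under concatenation and, by (join), under finite unions of sets with the same endpoints.
\item A single $c$-edge from $z=(x,F)$ to $z'=(x',F')$ is $h$-admissible. Indeed, choose $s''$ with $h\Rightarrow_{s''}z'$ and put $s'=sc+s''$. The rules (transfer), (seq) and (join) give the postcondition $\sem{c}x+x'$. Since $\sem{c}x\leq A(x')$, (relax) reduces it to $x'$.
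\item If $g\in D(h)$ and $R$ is a $g$-admissible set of runs from $g$ to $g$, then the set $R^*$ of their finite concatenations is $h$-admissible. Indeed, from $g\Rightarrow_1g$ we get $s_0$ with $g\Rightarrow_{s_0}g$ and $\lambda(\rho)\preceq s_0$ for all $\rho\in R$. By (iterate), $g\Rightarrow_{s_0^*}g$. Take $s'=s\,s_0^*$.
\end{enumerate}
For a finite set $Y$ of nodes and $z,z'\in Y$, let $R(Y,z,z')$ be the set of runs from $z$ to $z'$ that lie inside $Y$ and have width at most $N$. We claim that $R(Y,z,z')$ is $h$-admissible for every $h$ with $Y\subseteq D(h)$.

The proof is by induction on $|Y|$. For $g\in Y$, put $Y_g=(Y\cap D(g))\setminus\{g\}$. Consider the blocks inside $Y$ that start at $g$ and have width at most $N$. Cutting such a block at its visits to $g$ gives a sequence of cycles followed by a tail. A cycle is a single edge, or it consists of an edge, a run in some $R(Y_g,y,y')$, and an edge. Since $Y_g\subseteq D(g)$, induction, (a) and (b) show that the set of all these cycles is $g$-admissible. A tail has no edges, or it consists of an edge and a run in some $R(Y_g,y,y')$. So the tails with a given last node form an $h$-admissible set. By (c) and (a), the blocks under consideration with a given last node form an $h$-admissible set. Every run in $R(Y,z,z')$ consists of at most $N$ such blocks, for various $g$, joined by edges. There are finitely many choices for these edges, so (a) and (b) prove the claim.

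Apply the claim with $h=z=\zin$ and $z'=\zout$, where $Y$ consists of these two nodes and those of the family. Starting from $s=1$ we obtain $s'$ with $\zin\Rightarrow_{s'}\zout$ and $G(t)\subseteq G(s')$. The monitor gives $s'\preceq t$. Hence $s'\equiv t$ and $\vd\tri{p}{s'}{q}$. \qed
\end{proof}

\subsection{An Example of Unbounded Width}

One might expect that a program has a provable rewriting as soon as each of its finite sets of traces is contained in a provable subprogram. The following example, a loop that can be entered at two points, shows otherwise.

\begin{proposition}\label{prop:noncompact}
Let $X=\{0,1\}$, $A=\{\varnothing,X\}$, $\Sigma=\{a,b\}$ and $B=\{0,1\}$, where both actions denote $\{(0,1)\}$. Put $p=\{0\}$ and $t=(1+b)(ab)^*$. Then $G(t)$ is the union of an increasing sequence $G(s_n)$ with $\vd\tri{p}{s_n}{p}$, but $\vde\tri{p}{t}{q}$ holds for no $q$.
\end{proposition}
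\begin{proof}
Put $s_0=1$ and $s_{n+1}=1+(1+s_na)b$. Then $G(s_n)$ consists of the words of $G(t)$ of length at most $2n$. Given $\vd\tri{p}{s_n}{p}$, the terms $s_na$, $1+s_na$, $(1+s_na)b$ and $s_{n+1}$ lead from $p$ to $\{1\}$, $X$, $\{1\}$ and $X$, respectively. Finally, $p\sqsubseteq X$.

As a monitor, take the minimal automaton of $t$. It has an initial state $\iota$, a sink, and states $r_a$ and $r_b$ that record the last letter. Consider a run from $\zin$ to $\zout$ that spells $(ab)^n$. By \eqref{eq:along}, all its tests are nonempty. By local completeness, the test at the source of each action edge then contains $0$. Again by \eqref{eq:along}, the source of an $a$-edge has $F\subseteq\{\iota,r_b\}$, the source of a $b$-edge has $F\subseteq\{\iota,r_a\}$, and every node after the first action has $F\not\subseteq\{\iota\}$.

No action produces the point $0$. By induction on (D1)--(D3), if $(x,F)\in D(x_0,F_0)$ and $0\in x$, then $F_0\subseteq F$. So if a block of our run starts at $(x_0,F_0)$ and contains the sources of both an $a$-edge and a $b$-edge, then $F_0\subseteq\{\iota\}$. This cannot happen after the first action. The $2n-1$ remaining sources thus lie in distinct blocks of any splitting of that subrun, and the width is at least $2n-1$. Apply Theorem~\ref{thm:char}. \qed
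\end{proof}

\section{Provability in Finite Models}

A \emph{finite instance} consists of finite sets $\Sigma$ and $B$, an evaluation of the actions and test variables in the full relational model on an explicitly listed set $X$, a list of subsets of $X$ whose intersections form the domain $A$, and a triple $\tri{p}{t}{q}$. Thus $A$ is a conjunctive predicate abstraction; every domain on $X$ has such a presentation. The set $S$ of nodes is now finite, and Theorem~\ref{thm:char} leaves us to decide whether a bound on the width exists.

\subsection{Stabilization}

We use the automaton $(Q,\delta,\iota,\Acc)$ over $\Gamma=\Val\cup\Sigma$ and the monitor built from it. A run \emph{reads} the letter $a\in\Sigma$ if it is a single $a$-edge. It reads the letter $\alpha\in\Val$ if all its edges, possibly none, carry tests satisfied by $\alpha$. It reads a word of $\Gamma^+$ if it is a concatenation of runs that read its letters. A run reads a guarded string iff it spells it.

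Define a set of \emph{indices}
\[ J\ud Q\uplus\{(h,z,\epsilon)\mid h\in S,\ z\in D(h),\ \epsilon\in\{0,1\}\},\qquad n\ud|J| . \]
A run \emph{realizes} the pair $((h,z,\epsilon),(h,z',\epsilon'))$ if it goes from $z$ to $z'$ inside $D(h)$ and, in case $\epsilon<\epsilon'$, it visits $h$. A concatenation $\rho\rho'$ realizes $(i,k)$ iff, for some $j$, $\rho$ realizes $(i,j)$ and $\rho'$ realizes $(j,k)$.

For $w\in\Gamma^+$ and $N\geq1$, let $P_N(w)\subseteq J\times J$ consist of the pairs $(r,\delta(r,w))$ for $r\in Q$, and of the pairs realized by runs of width at most $N$ that read $w$. Writing composition of relations as a product, Lemma~\ref{lem:width}(i) gives
\begin{equation}\label{eq:prod}
P_N(ww')\subseteq P_N(w)P_N(w')\subseteq P_{2N}(ww').
\end{equation}
For a letter $\gamma$, put $P(\gamma)=\bigcup_NP_N(\gamma)$. This relation is computed by graph search, and there is $N_0$ with $P(\gamma)=P_{N_0}(\gamma)$ for all $\gamma\in\Gamma$.

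Let $E$ be an idempotent relation on $J$, that is, $EE=E$. An index $i$ is \emph{recurrent} if $(i,i)\in E$. Two recurrent indices $i,j$ are in the same \emph{class} if $(i,j),(j,i)\in E$. The number of classes is denoted by $\rk E$.

\begin{definitionrm}[Stabilization]
A recurrent index of $E$ is \emph{good} if it belongs to $Q$, or if it has the form $(h,y,\epsilon)$ and $((g,y,0),(g,y,1))\in E$ for some $g\in D(h)$. We put
\[ E^\sharp\ud\{(i,j)\mid (i,l),(l,j)\in E\text{ for some good }l\}. \]
We denote by $\cM$ the least set of relations that contains every $P(\gamma)$ and is closed under products and under $E\mapsto E^\sharp$ for idempotent $E$. \qed
\end{definitionrm}

Informally, a cycle may be repeated at bounded width when one of its own nodes generates all of it. The first lemma is the class-counting argument used for limitedness problems \cite{Kirsten05}.

\begin{lemma}\label{lem:rank}
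Let $E$ be idempotent.
\begin{enumerate}[{\rm (i)}]
\item $E^\sharp$ is an idempotent subset of $E$, and $\rk E^\sharp<\rk E$ unless $E^\sharp=E$.
\item If $E'=UEV$ is idempotent, for some relations $U,V$, then $\rk E'\leq\rk E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $(i,j)\in E=E^n$ is joined by an $E$-path that repeats an index. Hence $(i,l),(l,j)\in E$ for some recurrent $l$.

(i) Transitivity of $E$ gives $E^\sharp\subseteq E$ and $E^\sharp E^\sharp\subseteq E^\sharp$. Since good indices are recurrent, $E^\sharp\subseteq E^\sharp E^\sharp$. The classes of $E^\sharp$ are the classes of $E$ that contain a good index. If all classes do, the initial remark gives $E^\sharp=E$.

(ii) For each recurrent index $i$ of $E'$, choose a recurrent index $l_i$ of $E$ with $(i,l_i)\in UE$ and $(l_i,i)\in EV$. If $l_i$ and $l_j$ are in the same class of $E$, then $(i,j),(j,i)\in UEEEV=E'$. \qed
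\end{proof}

\begin{lemma}\label{lem:stab}
Let $E$ be idempotent and $N\geq1$.
\begin{enumerate}[{\rm (i)}]
\item If $k\geq 1$ and $E\subseteq P_N(w_m)$ for $m=1,\dots,k$, then $E^\sharp\subseteq P_{5N}(w_1\cdots w_k)$.
\item If $P_N(w)\subseteq E$, then $P_N(w^k)\subseteq E^\sharp$ for some $k\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For pairs in $Q\times Q$, and for $k\leq2$, use $E^\sharp\subseteq E=E^k$ and \eqref{eq:prod}. Otherwise, let $(i,j)\in E^\sharp$ be witnessed by $l=(h,y,\epsilon)$ and $g\in D(h)$. Choose runs $\rho_m$ of width at most $N$ that read $w_m$, where $\rho_1$ realizes $(i,l)$, $\rho_k$ realizes $(l,j)$, and the others realize $((g,y,0),(g,y,1))$. Since $D(g)\subseteq D(h)$, their concatenation realizes $(i,j)$. By Lemma~\ref{lem:width} its width is at most $N+(2N+1)+N\leq5N$.

(ii) Put $k_d=(N(n+1))^d$. We first prove the following claim.
\begin{quote}
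If a run of width at most $N$ visits at most $d$ distinct nodes and is a concatenation of $k_d$ pieces, then there are a node $g$ and a sequence of consecutive pieces inside $D(g)$, at least $n+1$ of which visit $g$.
\end{quote}
The case $d=0$ is vacuous. For $d>0$, split the run into at most $N$ blocks. At most $N-1$ pieces contain a deleted edge, so some block contains $(n+1)k_{d-1}$ consecutive pieces. Let $g$ be the first node of this block, and divide these pieces into $n+1$ consecutive groups of size $k_{d-1}$. If every group visits $g$, we are done. Otherwise some group visits at most $d-1$ nodes, and induction applies to it.

Now take $k=k_{|S|}$. As $k>|Q|$, a pair of $P_N(w^k)$ in $Q\times Q$ is joined by an $E$-path that repeats a state, so it belongs to $E^\sharp$. Any other pair $(i_0,i_k)$ of $P_N(w^k)$ is realized by a run $\rho_1\cdots\rho_k$ of width at most $N$, where each $\rho_m$ reads $w$ and realizes a pair $(i_{m-1},i_m)\in E$. Apply the claim. Among the $n+1$ pieces that visit $g$, there are two, $\rho_{l+1}$ and $\rho_{m+1}$ with $l<m$, such that $i_l=i_m$. Write this index as $(h,y,\epsilon)$. It is recurrent, and $g\in D(h)$. The run $\rho_{l+1}\cdots\rho_m$ shows that
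\[ ((g,y,0),(g,y,1))\in P_N(w^{m-l})\subseteq E . \]
Hence $i_l$ is good and $(i_0,i_k)\in E^\sharp$. \qed
\end{proof}

We need Simon's factorization forest theorem \cite{Simon90}, in the following form. For every finite semigroup there is $H$ such that each nonempty sequence of its elements is the sequence of leaves of a labelled tree of height at most $H$ with this property: each inner vertex either has two children and is labelled by their product, or has at least three children, all labelled by the same idempotent $E$, and is itself labelled $E$. A \emph{$\sharp$-tree} over $\cM$ is defined in the same way, except that vertices of the second kind are labelled $E^\sharp$, following \cite{Simon94}.

\begin{lemma}\label{lem:approx}
\leavevmode
\begin{enumerate}[{\rm (i)}]
\item For every $E\in\cM$ and every $N$ there is $w\in\Gamma^+$ with $P_N(w)\subseteq E$.
\item There is $N$ such that for every $w\in\Gamma^+$ some $E\in\cM$ satisfies $E\subseteq P_N(w)$.
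\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use induction on the generation of $\cM$, with \eqref{eq:prod} and Lemma~\ref{lem:stab}(ii).

(ii) By \eqref{eq:prod} and Lemma~\ref{lem:stab}(i), the root of a $\sharp$-tree of height $d$ with leaves $P(\gamma_1),\dots,P(\gamma_m)$ is contained in $P_{5^dN_0}(\gamma_1\cdots\gamma_m)$. It therefore suffices to find $\sharp$-trees of bounded height.

For $0\leq k\leq n$, let $I_k$ be the two-sided ideal of $\cM$ generated by its idempotents of rank at most $k$. Put $I_{-1}=\varnothing$ and $I_{n+1}=\cM$. By Lemma~\ref{lem:rank}, if $E\in I_k$ is idempotent and $E^\sharp\neq E$, then $E^\sharp\in I_{k-1}$. Let $H$ be Simon's bound for $\cM$. We show by induction on $k$ that each nonempty sequence over $I_k$ has a $\sharp$-tree of height at most $(k+1)(H+2)$. The case $k=-1$ is vacuous.

Call a sequence \emph{falling} if it has a $\sharp$-tree of height at most $H$ with root in $I_{k-1}$. If a nonempty sequence over $I_k$ has no falling factor, then its Simon tree is already a $\sharp$-tree. Otherwise, relabelling a lowest vertex of the second kind with $E^\sharp\neq E$ would exhibit a falling factor.

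Cut the given sequence, from left to right, into shortest pieces that contain a falling factor, and a remainder that contains none. Each piece is a possibly empty sequence without falling factors, followed by a falling sequence. So it has a $\sharp$-tree of height at most $H+1$ with root in $I_{k-1}$. Apply the induction hypothesis to the sequence of these roots, if there are any, and attach the tree of the remainder, if it is nonempty. The height is at most $k(H+2)+(H+1)+1$. \qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
On finite instances, $\vde\tri{p}{t}{q}$ is decidable in doubly exponential space. For fixed $\Sigma$, $B$ and $t$ it is decidable in exponential space.
\end{theorem}
\begin{proof}
First check that $\zout\in D(\zin)$. Each $E\in\cM$ restricts to a function $Q\to Q$, since stabilization does not change the restriction of an idempotent to $Q$. If $E$ and $P_N(w)$ are comparable by inclusion, this function is $\delta(\cdot,w)$. Call $E$ \emph{rejecting} if it sends $\iota$ into $\Acc$ and does not contain
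\[ ((\zin,\zin,0),(\zin,\zout,0)). \]
This pair is realized exactly by the blocks from $\zin$ to $\zout$. If $\cM$ has a rejecting element, Lemma~\ref{lem:approx}(i) gives, for every $N$, a string of $G(t)$ that no such block of width at most $N$ spells. If it has none, Lemma~\ref{lem:approx}(ii) gives one $N$ that works for all of $G(t)$. By Theorem~\ref{thm:char}, the triple is provable iff $\cM$ has no rejecting element.

Let $\cM_0$ be the semigroup generated by the $P(\gamma)$. Let $\cM_{k+1}$ be the semigroup generated by $\cM_k$ and the stabilizations of its idempotents. We claim that an idempotent $E\in\cM_k$ with $E^\sharp\notin\cM_k$ has rank at most $n-k$. This is clear for $k=0$. For $k>0$ we have $E\notin\cM_{k-1}$, so $E$ has a factor $E_1^\sharp\notin\cM_{k-1}$ with $E_1\in\cM_{k-1}$ idempotent. By Lemma~\ref{lem:rank} and induction, $\rk E\leq\rk E_1^\sharp<\rk E_1\leq n-k+1$. The claim implies $\cM=\cM_{n+1}$.

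A nondeterministic procedure generates an element of $\cM_k$ by keeping a running product and generating its factors recursively. For $k=n+1$ it stores $O(n)$ relations. The edges, the sets $D(z)$ and the relations $P(\gamma)$ are computable in time polynomial in $|S|$ and the input size. By Savitch's theorem, space polynomial in these quantities suffices.

Finally, $|S|=2^{|X|+|Q|\cdot|\Val|}$, which is exponential when $\Sigma$, $B$ and $t$ are fixed. In general we can take $|Q|=2^{O(|t|)}$. To see this, apply the subset construction to an automaton for $t$ over the atoms, closing the current subset under the tests satisfied by $\alpha$ when $\alpha$ is read. So $|S|$ is at most doubly exponential. \qed
\end{proof}

\subsection{A Matching Lower Bound for a Fixed Program}

A \emph{succinct automaton} has state set $\{0,1\}^m$ with $m\geq1$, an initial state $\sigma_0$, and two formulas $\varphi_a,\varphi_b$ in conjunctive normal form with nonempty clauses. It has a $c$-transition from $\sigma$ to $\tau$ when $\varphi_c(\sigma,\tau)$ holds. It is \emph{universal} if every word over $\{a,b\}$ labels a path from $\sigma_0$. The next lemma is a variant of the argument of Meyer and Stockmeyer \cite{MS72}.

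\begin{lemma}\label{lem:succ}
Universality of succinct automata is EXPSPACE-hard.
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine that works in exponential space $\ell$. Its history on a given input is the infinite word $\#C_0\#C_1\#\cdots$, where configurations have length $\ell$ and the halting one is repeated. Each symbol after $\#C_0\#$ is determined by the three symbols centred $\ell+1$ positions earlier. Encode symbols by words of a fixed length over $\{a,b\}$.

The automaton compares its input with $\#C_0\#$. It may also guess one position, record three symbols, count in binary, and compare the symbol they determine with the input. On a mismatch or an invalid code it enters a state that reads everything. It gets stuck only when it finishes reading the accepting-state symbol without having found an error. If the machine accepts, a prefix of its history has no path. If it rejects, every word has a path, since the automaton can detect the first wrong symbol when there is one.

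States have polynomially many bits, and transitions are described by polynomial-size circuits. To obtain conjunctive normal forms, store the gate values in additional bits of the target state, which the next transition ignores. \qed
\end{proof}

\begin{theorem}[EXPSPACE-Completeness]\label{thm:hard}
For $\Sigma=\{a,b,f\}$, $B=\{0,1\}$ and $t=(a+b+f)^*$, deciding $\vde\tri{p}{t}{q}$ on finite instances is EXPSPACE-complete.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:dec}. For hardness we reduce from Lemma~\ref{lem:succ}.

\smallskip\noindent\emph{The model.} The \emph{ordinary} points are $\mu$, $e$, and $u_{j,\epsilon},v_{j,\epsilon},g_j$ for $1\leq j\leq m$ and $\epsilon\in\{0,1\}$. Put $U(\sigma)=\{u_{j,\sigma_j}\mid j\leq m\}$ and $V(\tau)=\{v_{j,\tau_j}\mid j\leq m\}$. For each clause of $\varphi_c$, form the set consisting of $\mu$ and the points that represent the negations of its literals, using $u$-points for the source state and $v$-points for the target state. Let $\cC_c$ be the family of these sets. Thus $\varphi_c(\sigma,\tau)$ holds iff $\{\mu\}\cup U(\sigma)\cup V(\tau)$ includes no member of $\cC_c$.

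The set $X$ consists of the ordinary points and one further point $\pi_C$ for each $C\in\{\{\mu\}\}\cup\cC_a\cup\cC_b$. The domain is
\[ A(x)=x\cup\{\pi_C\mid C\subseteq x\}. \]
Its closed sets are the intersections of the sets $X\setminus\{\xi\}$, for ordinary $\xi$, and $X\setminus\{\xi,\pi_C\}$, for $\xi\in C$. This list has polynomial size. The action $f$ is the successor relation along the list $\mu,v_{1,0},v_{1,1},\dots,v_{m,0},v_{m,1}$. An action $c\in\{a,b\}$ consists of the pairs
\[ (\mu,\mu),\quad(v_{j,\epsilon},u_{j,\epsilon}),\quad(v_{j,\epsilon},g_j),\quad(\pi_{\{\mu\}},g_j),\quad(\pi_C,e)\ \text{ for }C\in\cC_c . \]
Put $x_\sigma=\{\mu,g_1,\dots,g_m\}\cup U(\sigma)$, $p=x_{\sigma_0}$ and $q=\sem{t}p$. The instance is computable in polynomial time.

We use the one-state monitor and omit it from nodes. All actions produce only ordinary points, so every set in $D(p)$ consists of ordinary points. For such a set $x$, $\lc{x}{c}$ means $\sem{c}A(x)=\sem{c}x$. Hence $f$ is locally complete on $x$, while $c\in\{a,b\}$ is locally complete on $x$ iff $\mu\notin x$ or
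\begin{equation}\label{eq:guard}
x\text{ meets every }\{v_{j,0},v_{j,1}\}\text{ and includes no member of }\cC_c .
\end{equation}

\noindent\emph{Provability implies universality.} Let $w\in\{a,b\}^*$. Theorem~\ref{thm:char} gives a block from $p$ that spells $w$. Since its sets are ordinary, a $c$-edge from $x$ to $x'$ satisfies $\sem{c}x\subseteq x'$. In particular, $1$-edges only enlarge the set. Suppose that $x\supseteq\{\mu\}\cup U(\sigma)$ is the source of a $c$-edge with $c\in\{a,b\}$. By \eqref{eq:guard}, there is $\tau$ with $V(\tau)\subseteq x$, and $\varphi_c(\sigma,\tau)$ holds. The target of the edge includes $\{\mu\}\cup U(\tau)$. By induction, $w$ labels a path from $\sigma_0$.

\smallskip\noindent\emph{Universality implies provability.} Each singleton $\{v_{j,\epsilon}\}$ equals $\sem{f^k}x_\sigma$ for some $k$, so $x_\sigma\cup V(\tau)\in D(x_\sigma)$. By \eqref{eq:guard}, a $c$-transition from $\sigma$ to $\tau$ gives a run
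\[ x_\sigma\xrightarrow{\ 1\ }x_\sigma\cup V(\tau)\xrightarrow{\ c\ }x_\tau \]
in which each node is generated by the previous one. Given $w\in\Sigma^*$, follow a path of the automaton in this way up to the first $f$, if there is one. From there on take exact images. The point $\mu$ then disappears, so every step is locally complete. Each node of the resulting run is generated by the previous one, so the run has width $1$.

Its last set belongs to $D(p)$ and includes $\sem{w}p$, and every set in $D(p)$ is included in $q$. Hence $q$ is a finite union of sets in $D(p)$, and $q\in D(p)$. Appending a $1$-edge into $q$ gives a block of width at most $2$ that spells $w$. Apply Theorem~\ref{thm:char}. \qed
\end{proof}

\section{Relative Completeness}

So far the abstract domain has been fixed. We now let the prover choose it, in the way that a Hoare proof chooses its invariants. In view of \eqref{eq:spec}, the analogue of Cook's relative completeness \cite{Cook78} is the following property: for all $p$, $t$ and $\Spec$, some triple $\tri{p}{t}{q}$ has a finite derivation in some domain that expresses $\Spec$. The same domain is used throughout the derivation, in contrast with the rules of \cite{ABG23}.

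\subsection{Failure without Additional Tests}

Consider the full relational model on $\mathbb{N}$, with $B=\{0,1\}$ and three actions:
\[ d=\{(k+1,k)\mid k\in\mathbb{N}\},\quad e=\{(k,k')\mid k'\leq k+2\},\quad m=\{(k,k\bmod2)\mid k\in\mathbb{N}\}. \]
Let $t=(de)^*m$ and $p=\Spec=\{0,1\}$. The program satisfies $\Spec$, and Hoare logic proves this with the trivial loop invariant.

\begin{theorem}[Incompleteness in Every Domain]\label{thm:incompl}
In this model and language, let $A$ be any domain for which $A(\{0,1\})$ is finite; in particular, $A$ may be any domain that expresses $\Spec$. Then $\vde\tri{p}{t}{q}$ holds for no $q$.
\end{theorem}
\begin{proof}
Write $\seg{k}=\{0,\dots,k-1\}$. For $k\geq1$ we have $\sem{d}\seg{k}=\seg{k-1}$ and $\sem{e}\seg{k}=\seg{k+2}$. Let $\theta$ be the least $k\in\mathbb{N}$ such that $A(\seg{k})$ is infinite, or $\theta=\infty$ if there is none. By hypothesis, $\theta\geq3$.

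If $\theta$ is finite and $y\sqsubseteq\seg{\theta}$, then $d$ is not locally complete on $y$. Indeed, $\sem{d}A(y)$ is infinite, whereas $A(\sem{d}y)\subseteq A(\seg{\theta-1})$ is finite.

As a monitor, take the automaton with initial state $r_0$, accepting state $r_2$, and transitions $r_0\xrightarrow{d}r_1\xrightarrow{e}r_0\xrightarrow{m}r_2$; all other transitions lead to a sink. We claim that every $(y,F)\in D(\zin)$ satisfies:
\begin{enumerate}[{\rm (a)}]
\item if $F=\varnothing$, then $y=\varnothing$;
\item if $F\subseteq\{r_0\}$, then $y\sqsubseteq\seg{k}$ for some finite $k\leq\theta$;
\item if $F\subseteq\{r_1\}$, then $y\sqsubseteq\seg{k}$ for some finite $k\leq\theta-2$.
\end{enumerate}
These conditions hold at $\zin$. They are preserved by (D2) and (D3), because $\sqsubseteq$ is compatible with unions and transitive. For (D1), the atom $1$ changes nothing, and the result is $(\varnothing,\varnothing)$ if the atom is $0$ or $F=\varnothing$. In the remaining cases $F\cdot c$ is nonempty. If $F\cdot c=\{r_0\}$, then $c=e$ and $F=\{r_1\}$, and (b) follows from (c) and \eqref{eq:sq}. If $F\cdot c=\{r_1\}$, then $c=d$ and $F=\{r_0\}$. Local completeness forces $k<\theta$ in (b), and (c) follows from \eqref{eq:sq}. This proves the claim.

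Take a block from $\zin$ to $\zout$ that spells $(de)^{n+1}m$, and let $(y,F)$ be the source of its last $d$-edge. By \eqref{eq:along}, $F\subseteq\{r_0\}$ and $A(y)\supseteq\sem{(de)^n}p=\seg{n+2}$. By (b) and local completeness, $y\sqsubseteq\seg{k}$ for some $k<\theta$, so $A(y)$ is finite. A fixed node can therefore play this role for only finitely many $n$. No bounded family spells $G(t)$, and Theorem~\ref{thm:char} applies. \qed
\end{proof}

A derivation without (eq) mentions only subterms of $t$. So the conclusion holds for the plain system $\LCK_A$ however many tests the language contains. In particular, no strategy for repairing the domain can produce a finite $\LCK_A$ proof of this specification.

\subsection{Completeness with Singleton Tests}

Consider now the full relational model on an arbitrary set $X$. Assume that for each $\xi\in X$ the set $B$ contains a test $\langle\xi\rangle$ that denotes $\{\xi\}$. For program stores, this is a conjunction of equalities between variables and constants. The set $B$ may be infinite, as Theorem~\ref{thm:char} will not be used.

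Given $p$ and $t$, assign a \emph{collecting precondition} $P_s$ to each occurrence of a subterm $s$ of $t$, starting from $P_t=p$. If $s=s_1+s_2$, both summands receive $P_s$. If $s=s_1s_2$, then $s_1$ receives $P_s$ and $s_2$ receives $\sem{s_1}P_s$. If $s=s_1^*$, then $s_1$ receives $\sem{s}P_s$.

The obstruction in Theorem~\ref{thm:incompl} occurs at an intermediate iterate of the loop. The next result shows that singleton tests let a derivation bypass the intermediate iterates.

\begin{proposition}\label{prop:collect}
Let $A$ contain all singletons and have no infinite strictly ascending chain. If each occurrence $c$ of an atom in $t$ is locally complete on $P_c$, then $\vde\tri{p}{t}{q}$ for some finite set $q$.
\end{proposition}
\begin{proof}
A \emph{sample} of a set $P$ is a finite set $Y\sqsubseteq P$. Every $P$ has one: take a finite $Y\subseteq P$ with $A(Y)$ maximal. If $Y$ is a sample of $P$ and $Y\subseteq Y'\subseteq P$ with $Y'$ finite, then $Y'$ is a sample of $P$ and $Y\sqsubseteq Y'$.

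We prove the following by induction on the occurrence $s$, writing $P=P_s$: for every sample $Y$ of $\sem{s}P$ there is a sample $W$ of $P$ with $\vde\tri{W}{s}{Y}$. The proposition follows by taking $s=t$ and applying (relax).

\smallskip\noindent(atom $c$): Choose a sample $W$ of $P$ that contains a $c$-predecessor of each point of $Y$. Then
\[ Y\subseteq\sem{c}W\subseteq\sem{c}A(W)=\sem{c}A(P)\subseteq A(\sem{c}P)=A(Y). \]
Hence $\lc{W}{c}$ and $Y\sqsubseteq\sem{c}W$. Apply (transfer) and (relax).

\smallskip\noindent($s_1s_2$): Apply induction to $s_2$ and $Y$, then to $s_1$ and the resulting sample, and use (seq).

\smallskip\noindent($s_1+s_2$): Choose samples $Y_i$ of $\sem{s_i}P$ with $Y\subseteq Y_1\cup Y_2$. Let $W$ be the union of the two samples given by induction, and use (relax) and (join).

\smallskip\noindent($s=s_1^*$): Put $I=\sem{s}P$ and choose a sample $Y_1$ of $\sem{s_1}I$. Induction gives a sample $W_1$ of $I$ with $\vde\tri{W_1}{s_1}{Y_1}$. By (relax) we may assume $Y\subseteq W_1$. Since $Y_1\subseteq I\subseteq A(W_1)$, (iterate) and (relax) give $\vde\tri{W_1}{s}{Y}$.

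For each $\xi\in W_1$, choose an execution of $s$ from $P$ to $\xi$. It consists of atoms with $c_1\cdots c_k\preceq s$ and points $\xi_0\in P,\xi_1,\dots,\xi_k=\xi$ such that $c_i$ relates $\xi_{i-1}$ to $\xi_i$. Put
\[ s_\xi=\langle\xi_0\rangle\,c_1\,\langle\xi_1\rangle\cdots c_k\,\langle\xi_k\rangle , \]
and let $W$ be a sample of $P$ that contains all the starting points $\xi_0$. Every atom is locally complete on a singleton, because singletons are closed. The test $\langle\xi_i\rangle$ is locally complete on every set containing $\xi_i$, since it maps both that set and its closure to $\{\xi_i\}$. Hence $\vd\tri{W}{s_\xi}{\{\xi\}}$, and by (join),
\[ \vd\tri{W}{1+\textstyle\sum_{\xi\in W_1}s_\xi}{W\cup W_1}. \]
As $W\subseteq I$, we have $W_1\sqsubseteq W\cup W_1$. So (relax) and (seq) give the triple $\tri{W}{(1+\sum_\xi s_\xi)\,s}{Y}$. Tests are below $1$, so $s_\xi\preceq s$. Since $ss\equiv s$, the term in this triple is KAT-equal to $s$, and (eq) concludes the proof. \qed
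\end{proof}

\begin{theorem}[Relative Completeness of $\vde$]\label{thm:compl}
Consider a full relational model in which every singleton is denoted by a test in $B$. For every $p$, $t$ and finite domain $A_0$, there are a finite domain $A\supseteq A_0$ and a finite set $q$ with $\vde\tri{p}{t}{q}$. Consequently, for every $\Spec\in A_0$, we have $\sem{t}p\subseteq\Spec$ iff $q\subseteq\Spec$.
\end{theorem}
\begin{proof}
Close the family consisting of $A_0$, $\varnothing$ and the finitely many collecting preconditions under intersections, and then add all singletons. The result $A'$ is closed under intersections and has finite height. Each $P_c$ is closed in $A'$, so $c$ is locally complete on it. Proposition~\ref{prop:collect} gives a derivation over $A'$.

The side conditions of this finite derivation involve $A'(y)$ for only finitely many sets $y$. Let $A$ be the closure under intersections of $A_0$ and these sets $A'(y)$. Then $A$ is finite and $A\subseteq A'$, so $A(y)=A'(y)$ for each such $y$. The same derivation is therefore correct over $A$. The last assertion is \eqref{eq:spec}. \qed
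\end{proof}

Taking $A_0=\{\Spec,X\}$ shows that every specification is proved or refuted in this way. Like Cook's theorem, the result uses exact strongest postconditions and is not an algorithm for finding the domain.

\section{Conclusion}

Adding the equations of KAT to local completeness logic turns provability into a limitedness problem, which is decidable on finite relational models. On full relational models with singleton tests, the same equations make the finitary logic complete relative to the choice of a finite domain. Neither the choice of the domain alone, nor its combination with test-free rewriting, achieves this.

Three questions remain open.
\begin{itemize}
\item When the program is part of the input, we have shown only that provability on finite instances is EXPSPACE-hard and in 2EXPSPACE. What is its exact complexity?
\item Theorems~\ref{thm:incompl} and~\ref{thm:compl} treat two extreme supplies of tests. Which families of tests give relative completeness?
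\item We have considered normal termination in the backward-diamond formulation. What are the corresponding results for the TopKAT formulation and for the triples with erroneous termination of \cite{MR22}?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABG23}
Ascari, F., Bruni, R., Gori, R.: Logics for extensional, locally complete analysis via domain refinements. In: ESOP 2023. LNCS, vol. 13990, pp. 1--27 (2023)

\bibitem{BGGGP20}
Bruni, R., Giacobazzi, R., Gori, R., Garcia-Contreras, I., Pavlovic, D.: Abstract extensionality: on the properties of incomplete abstract interpretations. Proc. ACM Program. Lang. 4(POPL) (2020)

\bibitem{BGGR21}
Bruni, R., Giacobazzi, R., Gori, R., Ranzato, F.: A logic for locally complete abstract interpretations. In: LICS 2021 (2021)

\bibitem{BGGR22}
Bruni, R., Giacobazzi, R., Gori, R., Ranzato, F.: Abstract interpretation repair. In: PLDI 2022 (2022)

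\bibitem{CG26}
Carpenter, N., Giacobazzi, R.: Elusive but coverable: the recursion-theoretic structure of complete abstract interpretations. arXiv:2607.09128 (2026)

\bibitem{Colcombet09}
Colcombet, T.: The theory of stabilisation monoids and regular cost functions. In: ICALP 2009 (2009)

\bibitem{Cook78}
Cook, S.A.: Soundness and completeness of an axiom system for program verification. SIAM J. Comput. 7(1), 70--90 (1978)

\bibitem{CBKR19}
Cyphert, J., Breck, J., Kincaid, Z., Reps, T.: Refinement of path expressions for static analysis. Proc. ACM Program. Lang. 3(POPL), article 45 (2019)

\bibitem{Hashiguchi82}
Hashiguchi, K.: Limitedness theorem on finite automata with distance functions. J. Comput. Syst. Sci. 24(2), 233--244 (1982)

\bibitem{Kirsten05}
Kirsten, D.: Distance desert automata and the star height problem. RAIRO Theor. Inform. Appl. 39(3), 455--509 (2005)

\bibitem{Kozen97}
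Kozen, D.: Kleene algebra with tests. ACM Trans. Program. Lang. Syst. 19(3), 427--443 (1997)

\bibitem{Kozen00}
Kozen, D.: On Hoare logic and Kleene algebra with tests. ACM Trans. Comput. Log. 1(1), 60--76 (2000)

\bibitem{KS96}
Kozen, D., Smith, F.: Kleene algebra with tests: completeness and decidability. In: CSL 1996. LNCS, vol. 1258, pp. 244--259 (1997)

\bibitem{Leung91}
Leung, H.: Limitedness theorem on finite automata with distance functions: an algebraic proof. Theor. Comput. Sci. 81(1), 137--145 (1991)

\bibitem{MS72}
Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: SWAT 1972, pp. 125--129 (1972)

\bibitem{MR22}
Milanese, M., Ranzato, F.: Local completeness logic on Kleene algebra with tests. In: SAS 2022. Full version: arXiv:2205.08128 (2022)

\bibitem{MOH21}
M\"oller, B., O'Hearn, P.W., Hoare, T.: On algebra of program correctness and incorrectness. In: RAMiCS 2021 (2021)

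\bibitem{NBN23}
Nagasamudram, R., Banerjee, A., Naumann, D.A.: Alignment complete relational Hoare logics for some and all. arXiv:2307.10045 (2023)

\bibitem{OHearn20}
O'Hearn, P.W.: Incorrectness logic. Proc. ACM Program. Lang. 4(POPL) (2020)

\bibitem{RM07}
Rival, X., Mauborgne, L.: The trace partitioning abstract domain. ACM Trans. Program. Lang. Syst. 29(5) (2007)

\bibitem{Simon90}
Simon, I.: Factorization forests of finite height. Theor. Comput. Sci. 72(1), 65--94 (1990)

\bibitem{Simon94}
Simon, I.: On semigroups of matrices over the tropical semiring. RAIRO Theor. Inform. Appl. 28(3--4), 277--294 (1994)

\bibitem{ZAG22}
Zhang, C., Azevedo de Amorim, A., Gaboardi, M.: On incorrectness logic and Kleene algebra with top and tests. Proc. ACM Program. Lang. 6(POPL) (2022)

\end{thebibliography}
\end{document}
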